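# Self-Triggered Coordination over Noisy Undirected Networks with Drift and Disagreement Proportional to the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus among single integrators on a connected undirected graph. Each node knows its own state and receives those of its neighbors with a bounded error of unknown magnitude. For every $a>1$, we give a self-triggered ternary scheme under which the network comes to rest in finite time, with neighbors at most $a$ times the asymptotic noise magnitude apart. No state ever leaves the range of the initial values by more than $24a/(a-1)$ times the peak noise magnitude. Neither bound depends on the initial condition or the graph, and the nodes need no global information about the graph or the noise. In particular, noise that tends to zero leads to exact consensus in finite time. Among deterministic schemes in which all nodes run the same rule and transmit only their states, bounds of this form are impossible for $a\le 1$, and the order $a/(a-1)$ cannot be improved.

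## I. Introduction

Communication noise harms a consensus network in two ways. It leaves a *disagreement* between the nodes, and it can make all of them *drift* away from the data on which they were meant to agree. The two effects are hard to limit together when the noise magnitude is unknown. A node that keeps seeing a neighbor above itself must eventually stop following it, since the gap may be a bias. If the gap is real, however, someone has to close it.

We ask whether both effects can be kept proportional to the noise, with constants that depend on neither the network nor its initial state. For undirected networks, we show that they can.

*Literature review*

For zero-mean random noise, drift can be controlled with decreasing gains [1], also when the gains are computed from local counters [2]. For noise that is only bounded, estimates of the disagreement are given in [3], [4]. Dead zones yield approximate consensus with bounded states [5] and convergence of the trajectories [6], but their width is chosen from a known noise bound. The adaptive protocols of [7] need no such bound, but they address input disturbances and exclude measurement noise.

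The closest work is that of Shi, Tesi and De Persis [8], which builds on the self-triggered ternary controllers of [9]. There, the threshold of a node grows with the magnitude of its state. This keeps the state bounded without knowledge of the noise. However, the disagreement bound grows with the initial values, even without noise, and the nodes need not converge when the noise is large. In a later paper [10], the same authors assign a favourite interval to each node and saturate the information accordingly. The disagreement is then bounded by a linear function of the noise magnitude, and asymptotic consensus in the noiseless case is obtained when the nodes share some global information. The states are confined around the assigned intervals, rather than around the initial data.

*Summary of contributions*

We improve the main result of [8] by means of a different scheme for the same model, namely single integrators that know their own states and communicate over a connected undirected graph. Under every bounded noise, the network converges to a point in finite time. The final disagreement across a link and the drift are bounded by constant multiples of the noise magnitude, with no additive term. The first constant can be taken arbitrarily close to one. We know of no earlier scheme that gives both bounds without a known noise bound. We also show that the trade-off between the two constants is optimal, up to an absolute factor, among deterministic schemes for this model in which all nodes run the same rule.

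The threshold of a node is a fraction of the largest power of two that divides its state. Large thresholds then occur at regular intervals and stop the drift. On the other hand, two distinct states cannot both have thresholds that are large compared with their distance, so one endpoint of a link always notices a gap that is large compared with the noise. The difficulty is to let that endpoint close the gap without overshooting the initial data. This is done through the triggering times.

Several ingredients come from elsewhere. Ternary self-triggered polling is due to [9], and the use of a state-dependent threshold against drift to [8]. Selecting a distinguished dyadic point of an interval is akin to Conway's simplicity rule [11]. Adding or subtracting the lowest binary digit is the step used in Fenwick trees [12]. Expressing priority through waiting times is familiar from leader election [13].

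Section II states the problem and the results, and Section III describes the scheme. Sections IV and V analyze it without and with noise. Section VI proves the lower bounds, Section VII gives examples, and Section VIII concludes. Delays are treated in the Appendix.

### A. Notation

Throughout, $G=(I,E)$ is a connected undirected graph with $n\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and $d_{max}:=\max_i d_i$. For a vector signal $w$, the peak and asymptotic magnitudes are
$$
|w|_\infty:=\sup_{t\ge0}|w(t)|_\infty,\qquad |w|_{\rm as}:=\limsup_{t\to\infty}|w(t)|_\infty .
$$
We write $\underline x:=\min_i x_i(0)$, $\overline x:=\max_i x_i(0)$ and $R:=\overline x-\underline x$, and call $[\underline x,\overline x]$ the *initial envelope*. A *power of two* is a number $2^e$ with $e\in\mathbb Z$.

## II. Framework and Outline of the Main Results

### A. Network dynamics

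The nodes obey
$$
\dot x_i=u_i,\qquad z_{ij}=x_j+w_{ij},\qquad i\in I,\ j\in\mathcal N_i. \tag{1}
$$
Node $i$ knows $x_i\in\mathbb R$ and obtains $z_{ij}$ when it polls neighbor $j$. Nothing else is transmitted. The noise $w=(w_{ij})$ is bounded and otherwise arbitrary. The model analyzed in [8] is the special case $w_{ij}=w_j$. As in that paper, we set $\operatorname{ave}_i:=\sum_{j\in\mathcal N_i}(x_j-x_i)$.

### B. Outline of the main results

The scheme of [8] has a parameter $\varepsilon\in(0,1)$. Let $\chi_0:=|x(0)|_\infty$. By [8, Theorems 2 and 4], for all sufficiently large $t$,
$$
|\operatorname{ave}_i(t)|<r:=\max\{\varepsilon,\varepsilon\chi_0\}+\Big(\frac\varepsilon3+3d_{max}\Big)|w|_\infty, \tag{2}
$$
and, for all $t$,
$$
|x_i(t)|\le\max\Big\{\chi_0,\ \Big(\frac13+\frac{4d_{max}}{3\varepsilon}\Big)|w|_\infty\Big\}. \tag{3}
$$
Convergence to a point is shown there when $2d_{max}|w|_\infty<\varepsilon$ or the noise tends to zero.

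Our scheme has a parameter $\theta=2^{-m}$, where $m\ge1$ is an integer. For every initial condition and every bounded noise, it guarantees
$$
\underline x-\frac{12}{\theta}|w|_\infty\le x_i(t)\le\overline x+\frac{12}{\theta}|w|_\infty,\qquad i\in I,\ t\ge0. \tag{4}
$$
Moreover, after a finite time the state stays at a point $x^\infty$ with
$$
|x_i^\infty-x_j^\infty|\le\frac{|w|_{\rm as}}{1-\theta},\qquad (i,j)\in E. \tag{5}
$$
At this point $|\operatorname{ave}_i|\le d_i|w|_{\rm as}/(1-\theta)$, which is smaller than $r$ for all $\varepsilon$ and $\theta$. Compared with (2), the term $\max\{\varepsilon,\varepsilon\chi_0\}$ disappears, the coefficient $3d_{max}$ becomes arbitrarily close to $d_i$, and only the asymptotic noise matters. Polls remain asynchronous, and their minimum spacing can be chosen freely without affecting (4) or (5).

These gains have a cost. Each node stores one bounded counter per neighbor and switches its input off between polls. The consensus value need not be near the middle of the initial envelope. Finally, [8] keeps the state exactly within that envelope when the noise is small or $|\underline x|$ and $|\overline x|$ are large, whereas (4) allows a drift of order $|w|_\infty$. Section VI shows that such a drift is unavoidable for identical deterministic nodes once the disagreement bound is independent of $x(0)$.

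## III. Self-Triggered Coordination with Dyadic Thresholds

### A. Dyadic thresholds

The *rank* of $\xi\in\mathbb R$ is
$$
s(\xi):=\sup\{2^e:\ e\in\mathbb Z,\ \xi\in2^e\mathbb Z\},
$$
with $s(\xi):=0$ if $\xi$ is not a dyadic rational. For example, $s(12)=4$, $s(3/8)=1/8$ and $s(0)=\infty$. We say that $\xi$ *outranks* $\eta$ if $s(\xi)>s(\eta)$. The threshold of node $i$ is $\theta s(x_i)$.

**Lemma 1.** *The rank has the following properties.*

*(a) If $\xi\ne\eta$, then $|\xi-\eta|\ge\min\{s(\xi),s(\eta)\}$.*

*(b) If $0<|y|<s(\xi)$, then $s(\xi+y)=s(y)\le|y|$.*

*(c) If $0<s(\xi)<\infty$, then $s(\xi\pm s(\xi))\ge2s(\xi)$.*

*(d) Every nonempty compact interval $J$ has a point, denoted by $\operatorname{top}(J)$, that outranks all its other points.*

*Proof.* In (a), if the minimum is positive, then it is finite and both numbers are multiples of it. Part (b) is clear for $\xi=0$. Otherwise, a power of two not exceeding $s(\xi)$ divides $\xi+y$ exactly when it divides $y$, and $s(\xi)$ divides neither. Part (c) holds because $\xi/s(\xi)$ is odd.

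Part (d) is clear if $J$ is a point or contains $0$. Otherwise, the ranks in $J$ are bounded and some are positive, so there is a largest one, $S$. Two points of rank $S$ would be odd multiples of $S$. An even multiple would lie between them and have larger rank. ∎

### B. Control action and triggering times

All nodes use the same design parameters $\Delta>0$ and $\theta=2^{-m}$. Let
$$
N:=10m+15.
$$
Node $i$ keeps counters $c_{ij}$, $j\in\mathcal N_i$, which start at zero. It polls its neighbors at times $t^i_0<t^i_1<\cdots$, where $t^i_0\in[0,2\Delta]$ is arbitrary and $u_i=0$ before $t_0^i$.

At the poll $t^i_k$, let $\xi:=x_i(t^i_k)$ and $S:=s(\xi)$. Let $J$ be the smallest interval that contains $\xi$ and all the received values $z_{ij}$. Neighbor $j$ raises an *alarm* if
$$
|z_{ij}-\xi|>\theta S. \tag{6}
$$
The node increases $c_{ij}$ by one if $j$ raises an alarm, and sets $c_{ij}$ to zero otherwise. It then selects a *target* $p$ by the first rule that applies.

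- **(R1)** If $\operatorname{top}(J)\ne\xi$, then $p=\operatorname{top}(J)$.
- **(R2)** If some neighbor $j$ satisfies
$$
\big(c_{ij}\ge5\ \text{ and }\ |z_{ij}-\xi|\ge\tfrac23S\big)\quad\text{or}\quad c_{ij}\ge N, \tag{7}
$$
then $p=\xi+S\operatorname{sign}(z_{ij}-\xi)$ for any one such $j$.
- **(R3)** Otherwise, $p=\xi$.

If $p\neq\xi$, we say that the node *moves*, and all its counters are reset to zero. The input is
$$
u_i(t)=\begin{cases}\operatorname{sign}(p-\xi),& t^i_k\le t<t^i_k+|p-\xi|,\\ 0,& t^i_k+|p-\xi|\le t<t^i_{k+1},\end{cases} \tag{8}
$$
and the next poll takes place at
$$
t^i_{k+1}=t^i_k+|p-\xi|+\Delta^i_k,\qquad \Delta+s(p)\le\Delta^i_k\le2(\Delta+s(p)). \tag{9}
$$
The *rest time* $\Delta^i_k$ may be chosen anywhere in this range. A node with target $0$ rests there forever. Polls of one node are at least $\Delta$ apart, so the trajectories are defined for all $t\ge0$.

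Rule (R2) applies only when $0<S<\infty$. Indeed, there are no alarms if $S=\infty$. If $S=0$ and (R1) does not apply, then $J=\{\xi\}$, and again there are none.

We will also use the following consequence of the reset. Suppose that $c_{ij}=c\ge1$ when the target is selected at time $t$. Then $j$ raised an alarm at each of the last $c$ polls of node $i$, including the current one. If $t_*$ is the first of these polls, then
$$
x_i\equiv\xi\ \text{ on }[t_*,t],\qquad t-t_*\ge(c-1)(\Delta+S). \tag{10}
$$

*Remark 1.* Rule (R1) alone can be blocked by arbitrarily small noise. Rule (R2) removes this obstruction, but it sends the node beyond every value it has received. The waiting in (7) gives a neighbor of lower rank time to move first. Both points are illustrated in Section VII.

### C. Two properties of the trajectories

The next two lemmas hold for any noise.

**Lemma 2.** *A target outranks every other point that the node has visited up to its arrival at that target. In particular, the position of a node at a poll outranks every other point that it has visited before.*

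*Proof.* By induction on the moves, it is enough to show that a target $p\ne\xi$ outranks the other points of the closed segment from $\xi$ to $p$. Under (R1), this segment lies in $J$. Under (R2), these points have rank at most $S$ by Lemma 1(b), while $s(p)\ge2S$ by Lemma 1(c). ∎

**Lemma 3.** *Let $\xi$ have rank $S\in(0,\infty)$, and let $P:=\Delta+S$. Suppose that $x_j(t)>\xi$, and that $x_j(0)$ and all targets selected by node $j$ before time $t$ are smaller than $\xi+S$. Then $\xi<x_j<\xi+S$ on $[0,t]$, and $j$ polls in every interval $(t',t'+2P]\subseteq[0,t]$.*

*Proof.* The upper bound is immediate. If the lower bound failed, some move begun before $t$ would take $j$ upward from or through $\xi$. Its target would lie in $(\xi,\xi+S)$, where all ranks are at most $S/2$ by Lemma 1(b). This contradicts Lemma 2.

If $j$ has not polled by time $t'$, it does so by time $2\Delta$. Otherwise, the move selected at its latest poll, if any, ends before $t'+S$, since the node travels at unit speed and stays in $(\xi,\xi+S)$. The subsequent rest is at a point of rank at most $S/2$, so it lasts at most $2\Delta+S$. Hence the next poll occurs by $t'+2P$. ∎

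## IV. Noiseless Case

Without noise, the consensus value and a bound on the convergence time are explicit. Let
$$
x_*:=\operatorname{top}([\underline x,\overline x]).
$$

**Theorem 1.** *Let the network (1), with $G$ connected and undirected and $w\equiv0$, be controlled by the scheme of Section III-B. For every initial condition, all states remain in $[\underline x,\overline x]$, and $x_i(t)=x_*$ for all $i\in I$ and*
$$
t\ge(\operatorname{diam}(G)+1)(2\Delta+4R).
$$

*Proof.* Suppose that some target exceeds $\overline x$. Let $t$ be the first time such a target is selected, say by node $i$ at a point $\xi$ of rank $S$. No state exceeds $\overline x$ on $[0,t]$, so the rule used is (R2). Thus $\xi+S>\overline x$, and some neighbor $j$ has $x_j(t)>\xi$ and $c_{ij}\ge5$.

Let $P:=\Delta+S$. By (10), $t\geq 4P$ and node $i$ is at $\xi$ during $[t-4P,t]$. By Lemma 3, node $j$ stays in $(\xi,\xi+S)$ during $[0,t]$ and polls at some $t'\in(t-4P,t-2P]$. The interval that it forms at $t'$ contains $\xi$, so (R1) gives it a target of rank at least $S$. It therefore leaves $(\xi,\xi+S)$ by time $t'+S<t$, a contradiction. The lower bound follows by symmetry.

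We turn to convergence. By Lemma 2, a node that touches $x_*$ stays there, so no node crosses $x_*$. If no node starts at $x_*$, then some link has its endpoints on opposite sides of $x_*$. At the first poll of either endpoint, its interval contains $x_*$, which becomes its target. In all cases, some node is at $x_*$ by time $2\Delta+R$.

By Lemma 1(a), every other point of the envelope has rank at most $R$. Once a node is at $x_*$, each of its neighbors therefore reaches $x_*$ or polls within time $R+2(\Delta+R)$. In the latter case it selects $x_*$ and arrives within a further time $R$. Induction on the graph distance completes the proof. ∎

## V. Noisy Case

With noise, a neighbor of lower rank may need several moves to get out of the way. The main step of the analysis bounds the number of polls that this takes, in terms of $\theta$ only.

### A. Boundedness of the state trajectories

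**Theorem 2.** *Let the network (1), with $G$ connected and undirected and $w$ bounded, be controlled by the scheme of Section III-B. Let $\sigma$ be any power of two with $\theta\sigma\ge6|w|_\infty$. For every initial condition,*
$$
\sigma\lfloor\underline x/\sigma\rfloor\le x_i(t)\le\sigma\lceil\overline x/\sigma\rceil,\qquad i\in I,\ t\ge0. \tag{11}
$$
*In particular, (4) holds.*

*Proof.* Write $W:=|w|_\infty$. If $W>0$, we can take $\sigma<12W/\theta$, and if $W=0$, we can let $\sigma\to0$. Thus (11) implies (4). By symmetry, it suffices to show that no target exceeds $B:=\sigma\lceil\overline x/\sigma\rceil$.

Suppose otherwise. Let $t$ be the first time a target $p>B$ is selected, say by node $i$ at a point $\xi$ of rank $S$. All states are at most $B$ on $[0,t]$.

*Case 1: $p$ is selected by (R1).* Then $B<p\le B+W<B+\sigma$, so $s(p)<\sigma\le s(B)$. Since $\xi\le B<p$, the interval $J$ contains $B$. This contradicts $p=\operatorname{top}(J)$.

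*Case 2: $p$ is selected by (R2).* Then $p=\xi+S$, and some neighbor $j$ satisfies (7) with $z_{ij}(t)-\xi>\theta S$. If $S<\sigma$, then $\xi\ne B$, and Lemma 1(a) gives $B-\xi\ge S$, contrary to $p>B$. Hence $S\ge\sigma$. Set
$$
P:=\Delta+S,\qquad\delta:=\theta S/2,\qquad y(\cdot):=x_j(\cdot)-\xi .
$$
Then $\delta$ is a power of two, and
$$
W\le\delta/3\le S/12. \tag{12}
$$

We have $y(t)>\theta S-W>0$, and all targets selected before $t$ are at most $B<\xi+S$. By Lemma 3, $0<y<S$ on $[0,t]$. Recall from Lemma 1(b) that $s(\xi+v)=s(v)\le v$ for $0<v<S$.

Let $c\ge5$ be the value of $c_{ij}$ used at time $t$, and let $t_*$ be as in (10). Let $t_1<\dots<t_K$ be the polls of node $j$ in $(t_*,t]$, and put $y_\ell:=y(t_\ell)$. By (10) and Lemma 3,
$$
K\ge\lfloor(c-1)/2\rfloor\ge2. \tag{13}
$$
We show in four steps that neither alternative in (7) can hold.

*Step 1: $y_\ell\ge\delta$ for all $\ell$.* The alarm at $t_*$ and the positivity of $y$ give $y(t_*)>\theta S-W\ge\delta$. If $y_\ell<\delta$, then $j$ has visited $\xi+\delta$, which has rank $\delta$, and later polls at a point of smaller rank. This contradicts Lemma 2.

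*Step 2: if $t_\ell<t$, the target $\xi+q$ selected by $j$ at $t_\ell$ has either $q\le0$ or $q$ equal to a power of two in $[\delta,S/2]$.* Let $J'$ be the interval formed by $j$ at $t_\ell$. Node $i$ is at $\xi$, so $z_{ji}(t_\ell)\le\xi+W\le\xi+\delta$. Together with Step 1, this shows that $\xi+\delta\in J'$.

Write $\operatorname{top}(J')=\xi+v$. If $v\le0$, then (R1) applies and $q=v\le0$. Suppose that $v>0$. Then $v<S$, since $\xi+v$ is either the current position of $j$ or its target. Also $v\ge s(v)\ge\delta$, because $\xi+\delta\in J'$.

Let $v'$ be the largest power of two not exceeding $v$. Then $\delta\le v'\le v$, so $\xi+v'\in J'$, and $s(v')=v'\ge s(v)$. By Lemma 1(d), $v=v'$. Now $q=v$ under (R1) or (R3), and $q\in\{0,2v\}$ under (R2). Since $q<S$, the claim follows.

*Step 3: the first alternative in (7) fails.* For $\ell<K$, the point $\xi+y_{\ell+1}$ is the target selected at $t_\ell$. By Step 2, $y_2,\dots,y_K$ are powers of two in $[\delta,S/2]$. If $t_K=t$, then $y(t)=y_K$. Otherwise, $x_j(t)$ lies between $\xi+y_K$ and the target selected at $t_K$. In both cases $y(t)\le S/2$, and (12) gives
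$$
0<z_{ij}(t)-\xi\le S/2+S/12<2S/3 .
$$

*Step 4: the second alternative in (7) fails.* At each poll $t_\ell$ with $\ell\ge2$, the position of $j$ has rank $y_\ell$. By (12) and Step 1,
$$
|z_{ji}(t_\ell)-x_j(t_\ell)|\ge y_\ell-W\ge\tfrac23y_\ell>\theta y_\ell .
$$
Thus $i$ raises an alarm at node $j$, and the gap is large enough for the first alternative in (7). Node $j$ therefore moves no later than the fifth of these polls at any one position. By Lemma 2, it never polls there again.

The interval $[\delta,S/2]=[2^{-m-1}S,S/2]$ contains $m+1$ powers of two. Hence $K\le1+5(m+1)=5m+6$. If $c\ge N=10m+15$, however, (13) gives $K\ge5m+7$. So $c<N$.

Steps 3 and 4 contradict (7). ∎

### B. Consensus properties under general noise

We can now prove the main convergence result. It places no restriction on the size of the noise.

**Theorem 3.** *Let the network (1), with $G$ connected and undirected and $w$ bounded, be controlled by the scheme of Section III-B. For every initial condition, there are $T<\infty$ and $x^\infty\in\mathbb R^n$ such that $x(t)=x^\infty$ for all $t\ge T$, and*
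$$
|x_i^\infty-x_j^\infty|\le\frac{|w|_{\rm as}}{1-\theta}\qquad\text{for all }(i,j)\in E.
$$
*In particular, if $w(t)\to0$, the network reaches exact consensus in finite time.*

*Proof.* By Theorem 2, all states lie in some interval $[-C,C]$. By Lemma 2, the first move of a node ends at a point of positive rank, and each later move at least doubles the rank. Nonzero points of $[-C,C]$ have rank at most $C$, and a node that reaches $0$ stays there. Hence every node moves finitely often, which gives $T$ and $x^\infty$.

Take a link $(i,j)$ with $g:=|x_i^\infty-x_j^\infty|>0$, labelled so that $S:=s(x_i^\infty)\le s(x_j^\infty)$. By Lemma 1(a), $S\le g$. In particular, $S$ is finite, so node $i$ polls infinitely often.

Any $N$ consecutive alarms from $j$ after time $T$ would make $i$ move. Hence there are arbitrarily late polls $t^i_k$ at which (6) fails. At those polls,
$$
g\le|z_{ij}(t^i_k)-x_i^\infty|+|w_{ij}(t^i_k)|\le\theta g+|w_{ij}(t^i_k)|.
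$$
Letting $k\to\infty$ along them gives $(1-\theta)g\le|w|_{\rm as}$. ∎

*Remark 2.* The time $T$ depends on the noise signal and not only on its magnitude, since a late burst can restart a network that is at rest. For quantized initial values, the next result bounds the total time that a link spends with a large gap.

### C. Consensus properties under low-magnitude noise

If the initial values lie on a dyadic grid, then small noise does not prevent exact consensus, even when it persists. Arbitrary data can be rounded to such a grid before the scheme starts, at the price of half a grid step.

**Theorem 4.** *In the setting of Theorem 3, let $x(0)\in h\mathbb Z^n$, where $h$ is a power of two.*

*(i) If $|w|_{\rm as}<(1-\theta)h$, the network reaches exact consensus in finite time.*

*(ii) If $|w|_\infty\le\theta h/6$, all states remain in $[\underline x,\overline x]$, and the consensus value is the noiseless value $x_*$.*

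*(iii) For any bounded noise, let*
$$
R_w:=R+24|w|_\infty/\theta,\qquad M:=1+\log_2\max\{1,R_w/h\}.
$$
*Each node moves at most $M$ times, and each move lasts at least $h$. For each link $(i,j)$, the total time during which $|x_i-x_j|>|w|_\infty/(1-\theta)$ is at most $(2M+1)(2N+1)(\Delta+R_w)$.*

*Proof.* By Lemma 2, all targets lie in $h\mathbb Z$. Under the assumption of (i), Theorem 3 makes every final gap across a link smaller than $h$, and hence zero.

For (ii), apply (11) with $\sigma=h$. The states stay in the envelope, so no node crosses $x_*$, by Lemma 2. A node that starts at $\underline x$ stays at or below $x_*$, and one that starts at $\overline x$ stays at or above it. By (i), their limits coincide.

For (iii), note that by (4) the states stay in an interval of length $R_w$. Each move therefore lasts between $h$ and $R_w$. The $k$-th move of a node starts at a point of rank at least $2^{k-1}h$ and ends at a point of larger rank. Lemma 1(a) gives $2^{k-1}h\le R_w$, so $k\le M$.

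The endpoints of a link thus spend a total time of at most $2MR_w$ in motion. The remaining time consists of at most $2M+1$ intervals on which both rest. Consider such an interval with gap $g>|w|_\infty/(1-\theta)$. The smaller of the two ranks is some $S\le g\le R_w$. The corresponding endpoint registers an alarm at every poll, because $g-|w|_\infty>\theta g\ge\theta S$. It moves within $N$ polls, so the interval has length at most $2N(\Delta+R_w)$. Adding these contributions gives the bound. ∎

## VI. Node-to-Node Error and Optimality of the Gains

In this section, a *scheme* is any deterministic causal rule by which a node of (1) computes its input from its own initial value and the signals it receives. It may use unlimited memory, a common clock, continuous communication and unbounded inputs. We only require a unique closed-loop solution on $[0,\infty)$ for each initial condition and bounded noise. A scheme is *anonymous* if all nodes use the same rule. The scheme of [8] is anonymous, and so is ours once its free choices are fixed by a common rule.

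### A. Node-to-node error

Summing (5) along a shortest path, or over the neighbors of a node, gives
$$
|x^\infty_i-x^\infty_j|\le\frac{\operatorname{dist}(i,j)}{1-\theta}|w|_{\rm as},\qquad
|\operatorname{ave}_i(T)|\le\frac{d_i}{1-\theta}|w|_{\rm as} \tag{14}
$$
for all $i,j\in I$.

With link-dependent noise, both bounds are optimal on every graph, up to the factor $1/(1-\theta)$, among schemes that leave a noiseless network at consensus unchanged. To see this, fix $i$ and $\alpha>0$, and take
$$
x_k(0)=\alpha\operatorname{dist}(i,k),\qquad w_{k\ell}\equiv x_k(0)-x_\ell(0).
$$
The noise has magnitude $\alpha$. Every node receives its own value on all links, so none moves. Hence $|x_i-x_j|=\alpha\operatorname{dist}(i,j)$ and $\operatorname{ave}_i=d_i\alpha$ at all times.

### B. Drift versus disagreement

Let $a,b\geq0$. A scheme *has gains $(a,b)$* on $G$ if there is a constant $\kappa\ge0$ such that, for every initial condition and every bounded noise,
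$$
\limsup_{t\to\infty}|x_i(t)-x_j(t)|\le\kappa+a|w|_{\rm as},\qquad (i,j)\in E, \tag{15}
$$
$$
\underline x-\kappa-b|w|_\infty\le x_i(t)\le\overline x+\kappa+b|w|_\infty,\qquad i\in I,\ t\ge0. \tag{16}
$$

**Theorem 5.** *(i) For every $a>1$, one anonymous scheme has gains $\big(a,\,24a/(a-1)\big)$, with $\kappa=0$, on all connected undirected graphs.*

*(ii) If an anonymous deterministic scheme has gains $(a,b)$ on the graph with two nodes, then $a>1$ and*
$$
b\ge\max\Big\{\frac12,\ \frac1{4(a-1)}\Big\}\ge\frac{a}{6(a-1)}.
$$

*Proof.* For (i), let $\theta$ be the largest power of two not exceeding $(a-1)/a$. Then $\theta\le1/2$, $1/(1-\theta)\le a$ and $12/\theta<24a/(a-1)$. The claim follows from Theorems 2 and 3.

For (ii), fix $\alpha>\kappa$ and put $H:=\kappa+b\alpha$. We compare three runs.

In the first, both nodes start at $0$ and $w_{12}=w_{21}\equiv\alpha$. By symmetry and uniqueness, they follow a common trajectory $\varphi$ and receive $\varphi+\alpha$. By (16), $|\varphi|\le H$.

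In the second, both start at $\alpha+2H$ and $w_{12}=w_{21}\equiv-\alpha$. They follow a common trajectory $\psi$ and receive $\psi-\alpha$. By (16), $|\psi-\alpha-2H|\le H$. Thus $g:=\psi-\varphi$ takes values in $[\alpha,\alpha+4H]$.

In the third, we take $x(0)=(0,\alpha+2H)$, $w_{12}=\alpha-g$ and $w_{21}=g-\alpha$. Along the pair $(\varphi,\psi)$, node 1 receives $\varphi+\alpha$ and node 2 receives $\psi-\alpha$. This pair is therefore the solution. Its asymptotic noise magnitude is
$$
\nu:=\limsup_{t\to\infty}\,(g(t)-\alpha)\in[0,4H].
$$
By (15), $\alpha+\nu\le\kappa+a\nu$. Since $\alpha>\kappa$, this forces $a>1$, and then
$$
\alpha-\kappa\le(a-1)\nu\le4(a-1)(\kappa+b\alpha).
$$
Letting $\alpha\to\infty$ gives $b\ge1/(4(a-1))$.

Next, consider the noiseless run from $(0,\alpha)$. By (16), $|x_1-x_2|\le\alpha+2\kappa$ at all times. Let $\{i,j\}=\{1,2\}$. If both nodes start at $x_i(0)$ and both noise signals equal the difference $x_j-x_i$ from this run, then both reproduce the trajectory $x_i$. Applying (16) to the new run gives
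$$
|x_i(t)-x_i(0)|\le\kappa+b(\alpha+2\kappa),\qquad i=1,2 .
$$
Together with (15) for the noiseless run, this yields $\alpha\le3\kappa+2b(\alpha+2\kappa)$. Letting $\alpha\to\infty$ gives $b\ge1/2$.

Finally, $a/(a-1)=1+1/(a-1)\le2b+4b$. ∎

*Remark 3.* With two nodes, link-dependent and node-dependent noise coincide, so part (ii) also holds in the model of [8]. The conclusions $a>1$ and $b\ge1/(4(a-1))$ use the asymptotic magnitude in (15). We do not claim them for the weaker requirement with $|w|_\infty$ in its place.

## VII. Examples

The following two-node examples can be checked by hand. We take $\theta=1/2$, first polls at time zero and the shortest rest times. For the scheme of [8], whose threshold is $\varepsilon\max\{1,|x_i|\}$, we take $\varepsilon=0.05$.

*Large initial values.* Let $x(0)=(1000,1040)$ and $w\equiv0$. Under [8], both thresholds exceed $40$, so the gap never closes. The term $\varepsilon\chi_0$ in (2) therefore reflects the actual behavior of that scheme. Under ours, both nodes go to $1024$ in one move.

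*Constant bias.* Let $x(0)=(0.3,0.3)$ and $w_{12}=w_{21}\equiv0.2$. Under [8], both nodes drift until they pass $4$. Under our scheme, they move to $\operatorname{top}([0.3,0.5])=0.5$. The threshold there is $0.25$, and they stop.

*The need for (R2).* Let $x(0)=(8,12)$, $w_{12}\equiv0$ and $w_{21}\equiv\eta\in(0,1)$. Since $\operatorname{top}([8,12])=8$ and $\operatorname{top}([8+\eta,12])=12$, rule (R1) moves neither node, however small $\eta$ is. Rule (R2) sends node 2 to $8$ at its fifth poll.

*The need for waiting.* Let $x(0)=(8,14)$ and $w\equiv0$. Node 1 sees a gap larger than two thirds of its rank. An immediate step would take it to $16$, outside the envelope. With the waiting in (7), node 2 reaches $8$ first.

## VIII. Conclusions

For single integrators that know their own states and communicate over a connected undirected graph, drift and disagreement can both be kept proportional to a noise of unknown magnitude. This is possible with ternary inputs and asynchronous polling, and the network comes to rest in finite time. For anonymous deterministic schemes, the best drift gain compatible with an asymptotic disagreement gain $a>1$ lies between $a/(6(a-1))$ and $24a/(a-1)$.

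The exact constant remains open. So does the case of directed graphs, since our proofs use the fact that both endpoints of a link observe each other.

## Appendix: Communication Delays

We use the delay model of [8]. Node $i$ sends a request at $t^i_k$, with $t^i_0=0$, and has all the replies at some time $\bar t^i_k\in[t^i_k,t^i_k+\tau_{max}]$. The reply from $j$ is $z_{ij}(v)$ for some $v\in[t^i_k,\bar t^i_k]$. The finite bound $\tau_{max}$ is unknown to the nodes.

The node keeps $u_i=0$ while it waits. At $\bar t^i_k$ it updates its counters, selects a target $p$ and travels to it as in Section III-B. It then rests for exactly $\Delta+s(p)$ and sends its next request.

**Theorem 6.** *For this delayed scheme, on a connected undirected graph and under bounded noise, Theorem 2 holds with $|w|_\infty$ replaced by $|w|_\infty+\tau_{max}$, and Theorem 3 holds unchanged.*

*Proof.* Regard the times $\bar t^i_k$ as the polls. Since $|\dot x_j|\le1$, a reply differs from $x_j(\bar t^i_k)$ by at most $W:=|w|_\infty+\tau_{max}$. The effective rest times lie between $\Delta+s(p)$ and $\Delta+s(p)+\tau_{max}$. Thus Lemma 2 and (10) remain valid.

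The proof of Theorem 2 uses upper bounds on the waiting times only through Lemma 3, and only for $S\ge\sigma\ge12\tau_{max}$. For such $S$, the wait before the first poll and each rest at a point of rank at most $S/2$ last at most
$$
\Delta+S/2+\tau_{max}\le2\Delta+S.
$$
This is all that the proof of Lemma 3 requires. Theorem 2 follows with the new value of $W$.

As in Theorem 3, the state is then constant after a finite time. Replies to later requests have the form $x_j^\infty+w_{ij}(v)$, with $v\to\infty$. The final estimate in that proof therefore applies without change. ∎

Delays thus enlarge the drift bound only. In [8, Theorem 6], they also enlarge the disagreement bound.
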